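# Nearly root-n average treatment effects under hidden confounding with heavy-tailed treatment noise

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the average effect $\theta_0$ of a continuous treatment when the confounder is hidden and no instrument or first-stage estimate is available. The outcome is linear in the treatment, with a slope that may depend on the confounder. The treatment is the sum of a sub-exponential function of the confounder, of any fixed scale, and an independent innovation of unknown law. The method uses the singularity that a heavy tail places at the origin of the characteristic function.

For innovations with power-law tails of index $\alpha>2$, and under second-moment bounds, the minimax absolute error is $n^{-1/2}\exp\{\Theta(\sqrt{\log n})\}$. A ridge regression of empirical Fourier transforms attains the upper bound, with tuning that depends only on $n$. That bound also covers every regularly varying tail with finite variance.

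For a constant effect, and under fourth-moment bounds on the outcome regression and outcome noise, the minimax error has exact order $n^{-1/2}(\log n)^{\alpha/2-1}$. Wald intervals are uniformly asymptotically valid if the conditional outcome variance is bounded below. Both minimax statements require tail constants loose enough to admit one explicit innovation law. If the innovation has an exponential moment, $\theta_0$ is in general not identified.

## 1 Introduction

Most estimators of the effect of a continuous treatment begin by predicting the treatment from the confounders. This paper asks when that step can be dropped. The model is
$$T=g_0(U)+\eta,\qquad E[Y\mid U,T]=q_0(U)+\beta_0(U)\,\eta,\qquad \eta\perp U. \tag{1}$$
The confounder $U$ is arbitrary, only $(T,Y)$ is observed, and the target is $\theta_0=E\beta_0(U)$. A constant $\beta_0$ gives the partially linear model of Robinson [1988].

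With $U$ observed, successive papers have lowered the accuracy required of the first stage. The bias of double machine learning is a product of two nuisance errors [Chernozhukov et al., 2018]. Independent non-Gaussian noise reduces it to a higher power of those errors [Mackey et al., 2018, Jin et al., 2025]. CausalSmith [2026] integrates around a zero of the moment-generating function of $\eta$ and obtains the root-$n$ rate once the treatment-regression error is below a small constant.

That theorem needs an accurate enough first stage, a constant effect and a sub-Gaussian innovation. We show that for power-law innovations the first two requirements can both be removed, at a cost of $n^{o(1)}$. Throughout, $g_0(U)$ is sub-exponential with an arbitrary fixed scale. There are three results.

1. **Heterogeneous effects (Theorem 2).** For tail index $\alpha>2$, bounded second moments and loose enough tail constants, the minimax error lies between $n^{-1/2}e^{c\sqrt{\log n}}$ and $n^{-1/2}e^{C\sqrt{\log n}}$.
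2. **Constant effects (Theorem 3).** Under additional fourth-moment bounds, it has order $n^{-1/2}(\log n)^{\alpha/2-1}$. The estimator is asymptotically normal if the conditional outcome variance is bounded below.
3. **Heavy tails are necessary (Theorem 1).** An innovation law identifies $\theta_0$ against all such confounders exactly when it has no exponential moment.

It is an old idea that extreme observations are nearly unconfounded, and the contribution here is the rate. The bias of a regression on $\{|T|>L\}$ typically decays like a power of $L$. The threshold must then grow like a power of $n$, and a power of $n$ is lost. We use the independence of $\eta$ to remove this bias to all orders without estimating its law.

Let $F,F_1,G$ be the means of $e^{itT}$, $Te^{itT}$ and $Ye^{itT}$. Near $t=0$,
$$G=AF_1+BF,\qquad A(0)=\theta_0, \tag{2}$$
where $A$ and $B$ are unknown analytic functions. Two representations with different values of $A(0)$ would make $F$ solve a regular analytic differential equation, which a heavy tail forbids. The main technical step, Lemma 2, quantifies this obstruction.

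**The estimator in brief.** Regress the empirical $G$ on $t^jF_1(t)$ and $t^jF(t)$, with $j<\sqrt{\log n}$, over a short frequency interval. Use a ridge penalty of size $1/n$ and report the coefficient of $F_1$.

Section 2 reviews earlier work and Section 3 defines the classes. Sections 4 to 6 state the results, and Section 7 lists limitations. All proofs are in the appendices.

## 2 Related work

The structure-agnostic framework of Balakrishnan et al. [2023] measures risk in terms of the errors of black-box nuisance estimates. Gu et al. [2026] and Hu and Simchi-Levi [2026] give recent results of this type for the partially linear model. The closest predecessors are the two that exploit independent noise.

| | Jin et al. [2025] | CausalSmith [2026] | This paper |
|---|---|---|---|
| Innovation | Sub-Gaussian, nonzero cumulant | Sub-Gaussian, nonzero cumulant | Power-law tail, finite variance |
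| First stage | Errors $\varepsilon_1,\varepsilon_2$ | $\varepsilon_1$ below a small constant | None; $g_0(U)$ sub-exponential |
| Effect | Constant | Constant | Depends on $U$ |
| Error | $\varepsilon_1^r(\varepsilon_1+\varepsilon_2)+n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2+o(1)}$ |

For constant effects, (2) is the observable factorization of CausalSmith [2026]. That paper also supplies our starting idea: the nuisance part of $G/F$ is analytic, so $\theta_0$ can be read from the singular part. Its singularities are poles, which a contour can enclose. Ours lies on the real axis and $F$ has no continuation around it, so residue calculus does not apply.

Identification at infinity goes back to Chamberlain [1986]. Its slow rates in selection and treatment models are studied by Andrews and Schafgans [1998] and Khan and Tamer [2010]. Gnecco et al. [2021] and Leimenstoll and Schienle [2026] use heavy tails to recover causal structure.

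Bodik and Thams [2026] estimate confounded effects from $k$ extreme observations, under assumptions different from ours. They obtain errors of order $(k/n)^{1/\alpha}$, and of order $n^{-1/\alpha}k^{1/\alpha-1/2}$ when a bias term is $o(k^{-1/2})$. The rate in Theorem 3 equals the second expression at $k\asymp n/(\log n)^\alpha$, and it needs no bias condition. Correlated random coefficient models such as (1) are usually estimated with instruments [Heckman and Vytlacil, 1998]. We know of no earlier $n^{-1/2+o(1)}$ guarantee, or matching lower bound, for (1).

Several tools are borrowed. The root-exponential factor is the phenomenon found by Newman [1964] in rational approximation of $|x|$, and our lower bound uses his geometrically spaced nodes. The proof of Lemma 2 uses the maximal-term method of Wiman and Valiron [Hayman, 1974]. Gaussian damping followed by a contour shift is a standard way to detect analytic singularities [Sjöstrand, 1982]. The counterexample in Theorem 1 is the permutation ambiguity of Hoyer et al. [2008].

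## 3 Setup and assumptions

Fix $\alpha>2$, $\kappa\in(0,1)$, $K\ge2$ and $\sigma>0$. Unless stated otherwise, the positive constants $c,C,n_0$ depend only on these four numbers and may change from line to line.

**Definition 1** (Confounded random-slope model). Let $U$ take values in any measurable space. Write $D=g_0(U)$, $q=q_0(U)$ and $\beta=\beta_0(U)$ for measurable real functions of $U$. Set
$$T=D+\eta,\qquad Y=q+\beta\eta+\xi,\qquad \theta_0=E\beta,\qquad S(x)=\Pr(|\eta|>x).$$

**Assumption 1** (Sampling and structure). The data are $n$ i.i.d. copies of $(T,Y)$. The innovation is centered and independent of $U$, and $E[\xi\mid U,T]=0$.

**Assumption 2** (Second moments). Each of $E\eta^2$, $E\beta^2$, $Eq^2$ and $E\xi^2$ is at most $K^2$.

**Assumption 3** (Sub-exponential confounding). $E\exp(|D|/\sigma)\le2$.

The scale $\sigma$ need not be small, and the dependence among $D,q,\beta$ is unrestricted. If part of $U$ is observed and a fixed first-stage prediction is available, subtracting it from $T$ gives the same model with $D$ equal to the prediction error.

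**Assumption 4** (Doubling tail). $S(1)\ge\kappa$, and $S(\lambda x)\ge\kappa^2\lambda^{-\alpha}S(x)$ for all $x,\lambda\ge1$.

By Potter's bounds [Bingham et al., 1987, Theorem 1.5.6], every regularly varying tail satisfies Assumption 4 for some $(\alpha,\kappa)$. No density, symmetry or second-order tail condition is required.

**Assumption 5** (Power tail). $\kappa x^{-\alpha}\le S(x)\le\kappa^{-1}x^{-\alpha}$ for all $x\ge1$.

**Assumption 6** (Constant effect). $\beta\equiv\theta_0$, $Eq^4\le K^4$ and $E[\xi^4\mid U,T]\le K^4$.

**Definition 2** (Classes and risk). All classes impose Assumptions 1–3. In addition, $\mathcal P_{\rm dbl}$ imposes Assumption 4, $\mathcal P_{\rm pow}$ imposes Assumption 5, and $\mathcal P_{\rm PL}$ imposes Assumptions 5 and 6. Thus $\mathcal P_{\rm PL}\subset\mathcal P_{\rm pow}\subset\mathcal P_{\rm dbl}$. The minimax risk is
$$\mathfrak R_n(\mathcal P)=\inf_{\tilde\theta}\sup_{\mathcal P}E|\tilde\theta-\theta_0|.$$

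**Definition 3** (Observable transforms). For real $t$, put
$$F(t)=Ee^{itT},\qquad F_1(t)=E[Te^{itT}]=-iF'(t),\qquad G(t)=E[Ye^{itT}].$$
Their versions under the empirical mean $\mathbb P_n$ are $\widehat F,\widehat F_1,\widehat G$. Write $\|f\|_h^2=(2h)^{-1}\int_{-h}^h|f(t)|^2dt$.

## 4 Singular transforms and identification

The confounder enters the observable transforms through two analytic coefficients.

**Lemma 1** (Analytic coefficients). *Under Assumptions 1–3, there are functions $A,B$, holomorphic and bounded by $C$ on $|z|<\rho:=1/(2\sigma)$, such that (2) holds on $(-\rho,\rho)$. If $\beta$ is constant, then $A\equiv\theta_0$.*

**Theorem 1** (Identification dichotomy). *Let $\nu$ be a centered law with finite variance. Consider models that satisfy Assumptions 1–3 for some finite $K$ and $\sigma$.*

*(a) Suppose $\int e^{s|x|}\nu(dx)=\infty$ for every $s>0$. If two models give the same law of $(T,Y)$ and one of them has $\eta\sim\nu$, then they have the same $\theta_0$.*

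*(b) Otherwise there are two constant-effect models with $\eta\sim\nu$, the same law of $(T,Y)$, and effects $+1$ and $-1$.*

The proofs are in Appendix A. Part (b) applies to every sub-Gaussian law, so for those laws some restriction on the confounding is unavoidable.

## 5 Main heterogeneous-effect result

The next lemma is the quantitative form of Theorem 1(a). The coefficients of its two polynomials are unrestricted.

**Lemma 2** (Stability). *Suppose Assumptions 1, 2 and 4 hold and $E|D|^\alpha\le C$. For every integer $m\ge1$, every $h\in(0,1]$ and all complex polynomials $Q,R$ of degree at most $m$,*
$$|Q(0)|\le e^{Cm}h^{-2\alpha}\,\|QF_1+RF\|_h .$$

The proof is in Appendix A. Replacing $A$ and $B$ by Taylor polynomials of degree $m-1$ on $[-h,h]$ costs about $h^m$. With $h=e^{-m}$, this error falls like $e^{-m^2}$, while the instability grows only like $e^{Cm}$. This suggests taking $m$ of order $\sqrt{\log n}$.

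**Algorithm 1** (Local Fourier ridge estimator $\widehat\theta_{m,h}$).

1. For $a\in\mathbb C^m$, put $p_a(t)=\sum_{j=0}^{m-1}a_j(t/h)^j$.
2. Let $(\widehat a,\widehat b)$ minimize
$$\|\widehat G-p_a\widehat F_1-p_b\widehat F\|_h^2+n^{-1}\big(|a|_2^2+|b|_2^2\big).$$
3. Return $\widehat\theta_{m,h}=\operatorname{Re}\widehat a_0$.

Step 2 is a positive definite linear system of dimension $2m$.

**Theorem 2** (Minimax rate for the average effect).

*(a) Take $m=\lceil\sqrt{\log n}\,\rceil$ and $h=e^{-m}$. For $n\ge n_0$,*
$$\sup_{\mathcal P_{\rm dbl}}E|\widehat\theta_{m,h}-\theta_0|\le n^{-1/2}e^{C\sqrt{\log n}}.$$

*(b) There is $\kappa_0(\alpha)>0$ such that, for $\kappa\le\kappa_0(\alpha)$ and $n\ge n_0$,*
$$\mathfrak R_n(\mathcal P_{\rm pow})\ge n^{-1/2}e^{c\sqrt{\log n}}.$$
*This holds already for one known innovation law, $D$ uniform on $[-\sigma/2,\sigma/2]$, $|\beta|,|q|\le1$ and standard Gaussian $\xi$.*

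The estimator uses none of the class constants. Only second moments of $q$ and $\beta$ are needed, so the outcome may contain other heavy-tailed causes, provided they are independent of $\eta$.

The guarantee weakens gradually when the confounder has heavier tails.

**Proposition 1** (Confounders with finitely many moments). *Fix an integer $m\ge\alpha/2$. In the definition of $\mathcal P_{\rm dbl}$, replace Assumption 3 by $E|D|^{2m}\le\sigma^{2m}$. With $h=n^{-1/(2m)}$,*
$$E|\widehat\theta_{m,h}-\theta_0|\le Cn^{-1/2+\alpha/m}$$
*uniformly over this class for $n\ge n_0$, where $C$ and $n_0$ also depend on $m$.*

## 6 The partially linear benchmark

For a constant effect, (2) reads $G/F=\theta_0F_1/F+B$. It is then enough to find one linear functional that almost annihilates analytic functions and still detects the tail.

Fix the odd Schwartz function
$$\chi(x)=x\exp\{-x^2-(x^2-1)^{-1}\}\,\mathbf 1\{|x|>1\},$$
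and let $\tilde\chi(t)=\int e^{-itx}\chi(x)dx$. For a bandwidth $h$, define
$$L=\frac{2\log n}{h},\qquad \omega(t)=\frac L{2\pi}\,\tilde\chi(Lt)\,e^{-Lt^2/(2h)},\qquad \mathcal Cf=\int_{-h}^h\omega(t)f(t)\,dt.$$
We take
$$1/\log n\le h\le h_0:=\{4(K+\sigma+1)\}^{-1}. \tag{3}$$

**Lemma 3** (Damped contour functional). *Assume (3).*

*(a) If $f$ is holomorphic near $|z|\le h$, then $|\mathcal Cf|\le Cn^{-1}\log n\,\sup_{|z|\le h}|f(z)|$.*

*(b) Suppose $u(t)=\sum_{0\le j\le\alpha}u_j(it)^j+O(|t|^{\alpha-1/2})$ on $[-h,h]$, with all $|u_j|\le C$. Then, for every real $x$,*
$$\big|\mathcal C\{u(t)e^{itx}\}-u_0\,\chi(x/L)\big|\le Cr_n(x),\qquad r_n(x):=\frac{\mathbf 1\{|x|>L/2\}}{\sqrt{\log n}}+L^{1/2-\alpha}.$$

The proof is in Appendix B.

**Algorithm 2** (Damped contour estimator $\check\theta_h$).

1. If $\widehat F$ vanishes somewhere on $[-h,h]$, set $\widehat d=0$. Otherwise set $\widehat d=\mathcal C(\widehat F_1/\widehat F)$.
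2. If $\widehat d=0$, return $0$. Otherwise return $\mathcal C(\widehat G/\widehat F)/\widehat d$, clipped to $[-\log n,\log n]$.
3. With $\widehat W=Y-\check\theta_hT$, compute $\widehat s^{\,2}=\mathbb P_n[(\widehat W-\mathbb P_n\widehat W)^2\chi(T/L)^2]$.

Both integrals are real, by conjugate symmetry.

**Theorem 3** (Exact rate and inference for a constant effect). *Assume (3) and $n\ge n_0$.*

*(a) $\sup_{\mathcal P_{\rm PL}}E|\check\theta_h-\theta_0|\le Cn^{-1/2}L^{\alpha/2-1}$.*

*(b) Uniformly over the models in $\mathcal P_{\rm PL}$ with $E[\xi^2\mid U,T]\ge K^{-2}$,*
$$\sqrt n\,\widehat d\,(\check\theta_h-\theta_0)/\widehat s\ \Rightarrow\ N(0,1).$$

*(c) Fix any centered infinitely divisible law with variance at most $K^2$ that satisfies Assumption 5. The minimax risk over the models in $\mathcal P_{\rm PL}$ with this known innovation law is at least $cn^{-1/2}(\log n)^{\alpha/2-1}$.*

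*Consequently, for $\kappa\le\kappa_0(\alpha)$,*
$$\mathfrak R_n(\mathcal P_{\rm PL})\asymp n^{-1/2}(\log n)^{\alpha/2-1},$$
*and $\check\theta_{h_0}$ attains this order.*

The choice $h=1/\log\log n$ needs no knowledge of the class and loses a factor $(\log\log n)^{\alpha/2-1}$. Student laws are infinitely divisible [Grosswald, 1976]. Theorem 3 therefore gives the exact rate for Student noise with $\alpha>2$ degrees of freedom, whether or not its law is known.

Observing the confounder does not help when nothing more is known about the nuisance functions.

**Proposition 2** (Observed confounders). *The lower bounds in Theorems 2(b) and 3(c) still hold if $U$ is uniform on $[0,1]$ and observed, with $g_0,q_0,\beta_0$ unknown and restricted only by the class.*

## 7 Limitations and future work

The outcome must be linear in the treatment at large doses, and the innovation must be additive and independent of the confounder. Effect heterogeneity is allowed, but a confounder-dependent noise scale is not.

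The two constants in the exponent of Theorem 2 are not matched, and no limit distribution is proved for Algorithm 1. Its lower bound uses a special innovation law, so particular laws such as Student's may allow a faster rate. The lower bound in Theorem 3 uses an unbounded confounder, and the exact logarithmic factor for bounded confounders is not determined.

The rate results do not cover infinite-variance innovations, or heavy tails lighter than every power, such as the lognormal. The bounds are for large $n$, and we make no claim about numerical performance.

# Appendices

## A Proofs for identification and analytic stability

**Proof of Lemma 1.** For a square-integrable function $w$ of $U$, put $H_w(z)=E[we^{izD}]$, and let $H(z)=Ee^{izD}$. These functions are holomorphic on $|z|<\rho$. There, Cauchy–Schwarz gives
$$|H_w|\le\sqrt2\,\|w\|_2,\qquad |H-1|\le Ee^{|D|/(2\sigma)}-1\le\sqrt2-1.$$
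Write $\varphi(t)=Ee^{it\eta}$ and $\varphi_1(t)=E[\eta e^{it\eta}]$. Assumption 1 gives
$$F=\varphi H,\qquad F_1=\varphi_1H+\varphi H_D,\qquad G=\varphi_1H_\beta+\varphi H_q. \tag{4}$$
Hence (2) holds with
$$A=H_\beta/H,\qquad B=(H_q-AH_D)/H. \tag{5}$$
The stated properties follow from these formulas. □

**Proof of Theorem 1.** (a) Subtracting the two representations gives $(A-\tilde A)F_1+(B-\tilde B)F=0$ near zero. If $A(0)\ne\tilde A(0)$, then $F'/F$, and hence $F$, agrees near zero with a holomorphic function. A law with such a characteristic function has an exponential moment [Lukacs, 1970, Theorem 7.1.1]. Then $\eta=T-D$ has one too, which is a contradiction.

(b) Let $U=D$ be an independent copy of $\eta$, and take $Y=\pm(\eta-D)$. The effects are $\pm1$. Exchanging $D$ and $\eta$ shows that the two laws of $(T,Y)$ agree. □

The proof of Lemma 2 needs two preliminary facts. Write $S_T(x)=\Pr(|T|>x)$.

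**Lemma 4** (Tail transfer). *Under the hypotheses of Lemma 2, $cS\le S_T\le CS$ on $(0,\infty)$. Moreover,*
$$S_T(\lambda x)\ge c_*\lambda^{-\alpha}S_T(x)\quad(x>0,\ \lambda\ge1),\qquad cx^{-\alpha}\le S_T(x)\le Cx^{-2}\quad(x\ge1), \tag{6}$$
*for a constant $c_*>0$. For each $j\ge\alpha+1$,*
$$E[|T|^j;|T|\le x]\le Cx^jS_T(x). \tag{7}$$

*Proof.* Assumption 4 and monotonicity give $S(\lambda x)\ge\kappa^3\lambda^{-\alpha}S(x)$ and $S(x)\ge\kappa^3\min(1,x^{-\alpha})$ for all $x>0$. Therefore
$$S_T(x)\le S(x/2)+\min(1,Cx^{-\alpha})\le CS(x).$$
Choose a constant $x_0$ with $\Pr(|D|\le x_0)\ge1/2$. By independence, $S_T(x)\ge S(x+x_0)/2\ge cS(x)$. Together with Chebyshev's inequality, this proves (6). The left side of (7) is at most
$$\int_0^xju^{j-1}S_T(u)\,du\le CS_T(x)\int_0^xju^{j-1}(x/u)^\alpha du\le Cx^jS_T(x).\qquad\square$$

Let $k=\lceil\alpha/2\rceil+1$, so that $2k\ge\alpha+2$. Expand
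$$\sin^{2k}(u/2)=\sum_{|j|\le k}w_je^{iju},\qquad w_j=(-1)^j4^{-k}\binom{2k}{k+j},$$
and put $\nabla_tf=\sum_jw_jf(jt)$. Then $\sum_j|w_j|=1$, and $\sum_jw_jj^\ell=0$ for $0\le\ell<2k$. By Taylor's theorem,
$$|\nabla_tf|\le Ct^{2k}\sup_{|u|\le kt}|f^{(2k)}(u)|.$$
Choose a constant $t_0\le1$ with $kt_0E|T|\le1/4$, so that $|F-1|\le1/4$ on $[-kt_0,kt_0]$. Define $V(t)=\nabla_t\log F$ for $0<t\le t_0$.

**Lemma 5** (The tail is visible at every small scale). *After decreasing $t_0$, there are constants $c_1,C_1>0$ such that, for $0<t\le t_0$,*
$$|V(t)|\le C_1S_T(1/t),\qquad \max_{t/2\le t'\le t}|V(t')|\ge c_1S_T(1/t).$$

*Proof.* First consider $V_0(t)=\nabla_tF=E\sin^{2k}(tT/2)$. Splitting at $|T|=1/t$ and using (7) gives $V_0(t)\le CS_T(1/t)$.

The average of $V_0$ over $[t/2,t]$ is $Ev(tT)$, where $v(x)=2\int_{1/2}^1\sin^{2k}(ux/2)du$. The function $v$ is continuous and positive away from zero, and it tends to $w_0>0$ at infinity. It is therefore bounded below on $|x|\ge1$, and the average is at least $cS_T(1/t)$.

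It now suffices to prove
$$|V(t)-V_0(t)|\le Ct\,S_T(1/t). \tag{8}$$
Put $\Omega(z)=\log(1+z)-z$, so that $V-V_0=\nabla_t\Omega(F-1)$. Let $F_*$ be the characteristic function of $T\mathbf 1\{|T|\le1/t\}$, and let $\mu_j$ be the $j$th absolute moment of that variable.

On $[-kt,kt]$, both $|F-1|$ and $|F_*-1|$ are at most $ktE|T|$, and $|F-F_*|\le2S_T(1/t)$. Since $|\Omega'(z)|\le2|z|$ for $|z|\le1/2$, replacing $F$ by $F_*$ costs at most $CtS_T(1/t)$.

By Faà di Bruno's formula, the $2k$th derivative of $\Omega(F_*-1)$ is $\Omega'(F_*-1)F_*^{(2k)}$ plus bounded multiples of products $\prod_iF_*^{(j_i)}$. Each product has at least two factors, with $j_i\ge1$ and $\sum_i j_i=2k$. Log-convexity of moments gives $\prod_i\mu_{j_i}\le\mu_{j_1}\mu_{2k-j_1}\le\mu_1\mu_{2k-1}$. By (7),
$$|\nabla_t\Omega(F_*-1)|\le Ct^{2k}(t\mu_{2k}+\mu_{2k-1})\le CtS_T(1/t).$$
This proves (8). □

**Proof of Lemma 2.** At all but $O(m)$ geometric scales, a rational function of degree $O(m)$ is close to a monomial. We show that no admissible monomial is compatible with Lemma 5.

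By homogeneity we may assume $Q(0)=1$. Since $F_1=-iF'$, it suffices, after renaming $R$, to bound $\|\mathcal E\|_h$ from below for $\mathcal E=QF'-RF$.

Fix $\lambda=\max\{2,\,1/c_*,\,2C_1/c_1\}$. Put $\Lambda=\lambda^r$, where $r$ is a large integer chosen in Step 4. It will not depend on $m,h,Q$ or $R$. Define
$$\Psi(z)=\frac{zR(z)}{Q(z)},\qquad \Phi(z)=\sum_{0<|j|\le k}w_j\Psi(jz)=\frac{P_1(z)}{P_2(z)},\qquad P_2(z)=\prod_{0<|j|\le k}Q(jz).$$
The polynomials $P_1$ and $P_2$ have degree at most $2km+1$.

*Step 1: break radii.* For a nonzero polynomial $p(z)=\sum_jp_jz^j$, the function $\log x\mapsto\max_j\log(|p_j|x^j)$ is convex and piecewise linear. It has at most $\deg p$ breakpoints. Call the corresponding values of $x$ the break radii of $p$.

Suppose none lies in $[x_1/21,21x_2]$. Then one index $\nu$ attains the maximum throughout that interval. For $x_1\le|z|\le x_2$, comparison at the radii $|z|/21$ and $21|z|$ gives $|p_jz^j|\le21^{-|j-\nu|}|p_\nu z^\nu|$. Hence
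$$|p(z)-p_\nu z^\nu|\le\tfrac1{10}|p_\nu z^\nu|,\qquad |p(z)|\ge\tfrac9{10}|p(0)|. \tag{9}$$

*Step 2: choice of scale.* For $i\ge0$, let
$$s_i=\frac{\min(h,t_0)}{k\Lambda}\,\lambda^{-i},\qquad \mathcal S_i=S_T(1/s_i).$$
Call $i$ *active* if $\mathcal S_{i+1}\le\mathcal S_i/\lambda$. Call it *spoiled* if $[s_i/(21\Lambda),21k\Lambda s_i]$ contains a break radius of $Q$, $P_2$ or, when it is nonzero, $P_1$. At most $Cm$ indices are spoiled.

Let $N_i$ count the active indices below $i$. By (6), every ratio $\mathcal S_{i+1}/\mathcal S_i$ is at least $\lambda^{-1-\alpha}$, and $\mathcal S_i\le C\lambda^{-2i}$. Thus
$$\mathcal S_0\lambda^{-i-\alpha N_i}\le\mathcal S_i\le C\lambda^{-2i}.$$
It follows that $\lambda^{-i}\ge c\,\mathcal S_0\lambda^{-\alpha N_i}$. So there are infinitely many active indices, and $\mathcal S_i\ge c\,\mathcal S_0^2\lambda^{-2\alpha N_i}$.

Take the first active index that is not spoiled, and write $s=s_i$ and $\mathcal S=\mathcal S_i$. Then $N_i\le Cm$. Since $\mathcal S_0\ge ch^\alpha$,
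$$\mathcal S\ge e^{-Cm}h^{2\alpha}. \tag{10}$$

*Step 3: the monomial and its exponent.* By (9), $|Q|\ge9/10$ on the annulus $s/\Lambda\le|z|\le k\Lambda s$. On the same annulus,
$$\Phi(z)=\gamma\,(z/s)^\ell\{1+u(z)\},\qquad |u(z)|\le\tfrac14, \tag{11}$$
for some $\gamma\in\mathbb C$ and some integer $\ell$. If $P_1\equiv0$, take $\gamma=0$, $\ell=0$ and $u=0$.

The function $\Psi$ has a Laurent expansion on the annulus. On $|z|=s$, passing from $\Psi$ to $\Phi$ multiplies the coefficient of $z^l$ by $\sum_{j\ne0}w_jj^l$. This factor vanishes for $1\le l\le2k-1$. If $\gamma\neq0$, the coefficient of $z^\ell$ in $\Phi$ is nonzero, because the mean of $1+u$ over the circle is nonzero. Therefore
$$\ell\le0\quad\text{or}\quad\ell\ge2k. \tag{12}$$

*Step 4: comparison with $V$.* For real $t\in[s/\Lambda,\Lambda s]$, the identity $F'/F=R/Q+\mathcal E/(QF)$ gives
$$V'(t)=\frac{\Phi(t)}t+\sum_{j\ne0}w_j\,j\,\frac{\mathcal E(jt)}{Q(jt)F(jt)}.$$
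Here $|jt|\le h$ and $|Q(jt)F(jt)|\ge1/2$. The integral of the last sum over any subinterval is therefore at most $2\int_{-h}^h|\mathcal E|\le4\|\mathcal E\|_h$ in modulus.

Suppose, for a contradiction, that $4\|\mathcal E\|_h\le c_1\mathcal S/4$. Put $I(t_1,t_2)=|\gamma|\int_{t_1}^{t_2}(t/s)^\ell\,dt/t$. By (11), for $s/\Lambda\le t_1\le t_2\le\Lambda s$,
$$\tfrac34I(t_1,t_2)-\tfrac14c_1\mathcal S\le|V(t_2)-V(t_1)|\le\tfrac54I(t_1,t_2)+\tfrac14c_1\mathcal S. \tag{13}$$

Lemma 5 supplies $t'\in[s/2,s]$ with $|V(t')|\ge c_1\mathcal S$. Since the index is active, $|V(s/\lambda)|\le C_1\mathcal S/\lambda\le c_1\mathcal S/2$. The upper bound in (13), applied on $[s/\lambda,t']$, gives
$$I(s/\lambda,s)\ge c_1\mathcal S/5.$$

If $\ell\le0$, then $I(s/\Lambda,s)\ge r\,I(s/\lambda,s)$. By (13) and Lemma 5,
$$\big(\tfrac3{20}r-\tfrac14\big)c_1\mathcal S\le|V(s)-V(s/\Lambda)|\le2C_1\mathcal S.$$

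If $\ell\ge2k$, then $I(\Lambda s/\lambda,\Lambda s)\ge\Lambda^{2k}I(s/\lambda,s)$. By (13), Lemma 5 and (6),
$$\big(\tfrac3{20}\Lambda^{2k}-\tfrac14\big)c_1\mathcal S\le|V(\Lambda s)-V(\Lambda s/\lambda)|\le2C_1c_*^{-1}\Lambda^\alpha\mathcal S.$$

Since $2k>\alpha$, we can fix $r$, depending only on $c_1,C_1,c_*$ and $\alpha$, so that both displays are false. This contradicts (12). Hence $\|\mathcal E\|_h>c_1\mathcal S/16$, and (10) completes the proof. □

## B Contour and lower-bound lemmas

**Proof of Lemma 3.** (a) Split $\tilde\chi=\tilde\chi_++\tilde\chi_-$ according to the half-lines $x>1$ and $x<-1$. The first part is holomorphic in the lower half-plane and the second in the upper half-plane. Each is continuous up to the real axis and bounded by $Ce^{-|\operatorname{Im}z|}$ in its half-plane.

For each part, deform $[-h,h]$ to the corresponding semicircle $z=he^{i\phi}$. There
$$e^{-L|\operatorname{Im}z|}\,\big|e^{-Lz^2/(2h)}\big|=\exp\big\{-Lh\big(\tfrac12+|\sin\phi|-\sin^2\phi\big)\big\}\le e^{-Lh/2}=\frac1n.$$
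Thus $|\mathcal Cf|\le CLh\,n^{-1}\sup|f|$, and $Lh=2\log n$.

(b) Since $\tilde\chi$ is a Schwartz function, for each fixed $p\ge0$,
$$\int|t|^p|\omega(t)|\,dt\le CL^{-p},\qquad \int_{|t|>h}|t|^p|\omega(t)|\,dt\le C/n. \tag{14}$$
Let $Z$ be standard normal. Fourier inversion gives
$$\chi_n(x):=\int_{\mathbb R}\omega(t)e^{itx}dt=E\,\chi\big(x/L+Z/\sqrt{2\log n}\big).$$
By (14),
$$\mathcal C\{ue^{itx}\}=\sum_ju_j\chi_n^{(j)}(x)+O(L^{1/2-\alpha}+n^{-1}).$$

For every $x$, we have $|\chi_n(x)-\chi(x/L)|\le C/\sqrt{\log n}$, and $|\chi_n^{(j)}(x)|\le C/L$ for $1\le j\le\alpha$. For $|x|\le L/2$, we have $\chi(x/L)=0$. The variable averaged in $\chi_n^{(j)}(x)$ then vanishes unless $|Z|>\sqrt{2\log n}/2$, so $|\chi_n^{(j)}(x)|\le Cn^{-1/4}$ for $0\le j\le\alpha$. Finally, (3) gives $\log n\le L\le2\log^2n$, and so $n^{-1/4}\le CL^{1/2-\alpha}$. □

For the lower bounds, fix $p=\min\{3,(\alpha+2)/2\}$ and $\delta=(1/2-1/p)/2$. Then $2<p<\alpha$ and $\delta>0$.

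**Lemma 6** (Two-point reduction). *Let $U=D$, let $\eta$ satisfy Assumption 5, and let $\xi$ be standard normal, with all three independent. Put $\mu=q+\beta\eta$. Let $P_0$ and $P_1$ be the laws of $(T,Y)$ under $Y=\xi$ and $Y=\mu+\xi$. Suppose*
$$E\beta=\Delta>0,\qquad |\beta|+|q|\le n^{-1/2+\delta},\qquad nE\big[E(\mu\mid T)^2\big]\le\tfrac1{10}.$$
*For $n\ge n_0$, the total variation between $P_0^{\otimes n}$ and $P_1^{\otimes n}$ is at most $1/2$. Every estimator then has risk at least $\Delta/4$ under one of the two models.*

*Proof.* Since $E|\eta|^p\le C$, we have $nE|\mu|^p\le Cn^{-p\delta}\to0$. Replace $\mu$ by $\tilde\mu=\mu\mathbf 1\{|\mu|\le1\}$, and call the resulting law $\tilde P_1$. This changes the sample law by at most $nE|\mu|^p$ in total variation.

Let $\tilde\mu'$ be a conditionally independent copy of $\tilde\mu$ given $T$. The Gaussian likelihood ratio and the bound $e^x\le1+x+x^2$ on $[-1,1]$ give
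$$\chi^2(\tilde P_1\,\|\,P_0)=Ee^{\tilde\mu\tilde\mu'}-1\le E\big[E(\tilde\mu\mid T)^2\big]+E\tilde\mu^4\le2E\big[E(\mu\mid T)^2\big]+2E|\mu|^p.$$
The total variation of the original product laws is thus at most $\frac12(e^{1/5}-1)^{1/2}+o(1)<1/2$. The two targets are $0$ and $\Delta$, so the two risks sum to at least $\Delta/2$. □

**Lemma 7** (A lacunary gamma innovation). *Put $\tau_j=\min(1,2^{\alpha-2}-1)\,2^{-\alpha j}$ for $j\ge1$. Let $\Gamma_j$ be independent gamma variables with shape $\tau_j$ and scale $2^j$. Then $\eta=\sum_j(\Gamma_j-E\Gamma_j)$ is infinitely divisible, has variance at most one, and satisfies Assumption 5 with some $\kappa=\kappa_0(\alpha)$.*

*Proof.* Infinite divisibility is inherited from the summands. The variance is $\sum_j\tau_j4^j\le1$, and $\sum_jE\Gamma_j\le1$. Thus, for $x\ge1$,
$$\Pr\Big(\sum_j\Gamma_j>2x\Big)\le S(x)\le\Pr\Big(\sum_j\Gamma_j>x\Big).$$
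Since $\tau_j\le1$, the gamma density gives $\Pr(\Gamma_j>2^j)\ge c\tau_j$ and $E\Gamma_j^{\alpha+1}\le C\tau_j2^{(\alpha+1)j}$. The first bound, with $2x\le2^j<4x$, yields $S(x)\ge cx^{-\alpha}$.

The terms with $2^j>x$ have total mean at most $Cx^{1-\alpha}$. For the remaining terms, the inequality of Rosenthal [1970] for independent nonnegative variables gives
$$E\Big(\sum_{2^j\le x}\Gamma_j\Big)^{\alpha+1}\le C\sum_{2^j\le x}E\Gamma_j^{\alpha+1}+C\Big(\sum_jE\Gamma_j\Big)^{\alpha+1}\le Cx.$$
Markov's inequality on the two parts yields $S(x)\le Cx^{-\alpha}$. All constants here depend only on $\alpha$. □

## C Proofs of the main results

**Proof of Theorem 2(a).** Let $p_{a^*}$ and $p_{b^*}$ be the Taylor polynomials of $A$ and $B$ of degree $m-1$. Then $a^*_0=\theta_0$. For $n\ge n_0$, we have $h/\rho\le\min(1/2,e^{-m/2})$. Lemma 1 and Cauchy's estimates give
$$|a^*|_1+|b^*|_1\le C,\qquad \|G-p_{a^*}F_1-p_{b^*}F\|_h\le Cn^{-1/2}, \tag{15}$$
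because the Taylor remainders are at most $C(h/\rho)^m\le Ce^{-m^2/2}$.

Put
$$\Xi=1+\sqrt n\,\big(\|\widehat G-G\|_h+\|\widehat F_1-F_1\|_h+\|\widehat F-F\|_h\big).$$
Since $EY^2+ET^2\le C$, Fubini's theorem gives $E\Xi^2\le C$.

The ridge criterion at $(a^*,b^*)$ is at most $C\Xi^2/n$. Hence
$$|\widehat a|_2+|\widehat b|_2\le C\Xi,\qquad \|\widehat G-p_{\widehat a}\widehat F_1-p_{\widehat b}\widehat F\|_h\le C\Xi n^{-1/2}.$$
On $[-h,h]$ we have $|p_a|\le\sqrt m\,|a|_2$. Replace the empirical transforms by their means and subtract (15). This gives
$$\|p_{\widehat a-a^*}F_1+p_{\widehat b-b^*}F\|_h\le C\sqrt m\,\Xi^2n^{-1/2}.$$
Lemma 2 applies to every realization of these polynomials. Taking expectations,
$$E|\widehat\theta_{m,h}-\theta_0|\le e^{Cm}h^{-2\alpha}n^{-1/2}. \tag{16}$$
Substituting $m$ and $h$ proves the claim. □

**Proof of Proposition 1.** The functions $H_w$ now have $m$ continuous derivatives on the real line, with $|H_w^{(j)}|\le\|w\|_2\,\sigma^j$. Also $|H|\ge1/2$ on $[-\rho,\rho]$. The functions in (5) therefore have $m$ bounded derivatives there and satisfy (2).

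Since $h^m=n^{-1/2}$, Taylor's theorem gives (15). Lemma 2 applies because $2m\ge\alpha$. So (16) holds, with $h^{-2\alpha}=n^{\alpha/m}$. □

**Proof of Theorem 2(b).** Take $\eta$ from Lemma 7 and $D$ uniform on $[-\sigma/2,\sigma/2]$. We construct a slope whose heterogeneity hides the first $J$ gamma components.

*Step 1: cancellation.* The gamma characteristic function gives
$$E[\Gamma_je^{it\eta}]=\frac{\tau_j2^j}{1-2^jit}\,\varphi(t).$$
Define real polynomials of degree at most $J$ by
$$Q(z)=\prod_{j=1}^J(1-2^jz),\qquad R(z)=\sum_{j\ge1}\tau_j\Big\{\frac{Q(z)-Q(2^{-j})}{z-2^{-j}}+2^jQ(z)\Big\}.$$
The absolute coefficients of $Q$ sum to at most $e^{CJ^2}$. Each divided difference increases this sum by a factor of at most $J$, so the same bound holds for $R$.

We have $Q(2^{-j})=0$ for $j\le J$, and $0<Q(2^{-j})\le1$ for $j>J$. Put $\zeta=\sum_{j>J}Q(2^{-j})\Gamma_j$. Using $2^j/(1-2^jz)=-1/(z-2^{-j})$ term by term, we obtain
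$$Q(it)\varphi_1(t)+R(it)\varphi(t)=E[\zeta e^{it\eta}],\qquad E\zeta^2\le C2^{-(\alpha-2)J}. \tag{17}$$

*Step 2: realization.* Let $w$ be the convolution of the uniform density on $[-\sigma/4,\sigma/4]$ with $J$ uniform densities on $[-\sigma/(4J),\sigma/(4J)]$. It is supported in $[-\sigma/2,\sigma/2]$. Its weak derivatives satisfy $\sigma|w^{(j)}|\le2(4J/\sigma)^j$ for $0\le j\le J$. Set
$$\beta=\Delta\sigma\,[Q(-\partial)w](D),\qquad q=\Delta\sigma\,[R(-\partial)w](D).$$
Then $|\beta|+|q|\le\Delta e^{CJ^2}$. Integration by parts gives
$$H_\beta(t)=\Delta Q(it)\int e^{itx}w(x)dx,\qquad H_q(t)=\Delta R(it)\int e^{itx}w(x)dx.$$
In particular, $E\beta=\Delta$.

By (4) and (17), $E[\mu e^{itT}]=E[\Delta\sigma w(D)\zeta\,e^{itT}]$ for all real $t$. Uniqueness of Fourier transforms gives $E(\mu\mid T)=\Delta E(\sigma w(D)\zeta\mid T)$. Therefore
$$E\big[E(\mu\mid T)^2\big]\le C\Delta^22^{-(\alpha-2)J}.$$

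*Step 3: tuning.* Take $J=\lfloor c'\sqrt{\log n}\rfloor$ and $\Delta=c'n^{-1/2}2^{(\alpha-2)J/2}$. For a small enough constant $c'$ and $n\ge n_0$, the hypotheses of Lemma 6 hold, and both models belong to $\mathcal P_{\rm pow}$. The risk is at least $\Delta/4\ge n^{-1/2}e^{c\sqrt{\log n}}$. □

**Proof of Theorem 3(a).** By Lemma 4, $S_T(x)\asymp x^{-\alpha}$ for $x\ge1$, so $E|T|^{\alpha-1/2}\le C$. Also $E|T|\le K+\sigma$, so $|F-1|\le1/4$ on $[-h_0,h_0]$. Taylor expansion of $F$ shows that $1/F$ and $B/F$ satisfy the hypothesis of Lemma 3(b).

Let $\mathcal A=\{\mathbb P_n|T|\le K+\sigma+1\}$. Then $\Pr(\mathcal A^c)\le C/n$, and on $\mathcal A$ we have $|\widehat F|\ge3/4$ throughout $[-h,h]$.

*Step 1: the denominator.* For a large constant $\lambda$, $\Pr(2L<|T|\le\lambda L)\ge cL^{-\alpha}$. Since $x\chi(x)>0$ for $|x|>1$,
$$E[T\chi(T/L)]\ge cL^{1-\alpha},\qquad E[\chi(T/L)^2]\ge cL^{-\alpha}. \tag{18}$$
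Also $E[|T|r_n(T)]\le CL^{1-\alpha}/\sqrt{\log n}$. Lemma 3(b) with $u=1/F$ therefore gives
$$d:=\mathcal C(F_1/F)\ge cL^{1-\alpha}.$$

On $\mathcal A$, the difference $\widehat F_1/\widehat F-F_1/F$ is the centered average $\widehat F_1-(F_1/F)\widehat F$ divided by $\widehat F$. By (14), $E[(\widehat d-d)^2;\mathcal A]\le C/n$. Hence the event $\mathcal A'=\mathcal A\cap\{\widehat d\ge d/2\}$ fails with probability at most $CL^{2\alpha-2}/n$.

*Step 2: the numerator.* Put $W=Y-\theta_0T=(q-\theta_0D)+\xi$. Then $EW^4\le C$ and $EW=B(0)$. By (2), the average $\widehat M(t)=\mathbb P_n[\{W-B(t)\}e^{itT}]$ is centered. We have
$$\frac{\widehat G-\theta_0\widehat F_1}{\widehat F}=B+\frac{\widehat M}F+\frac{\widehat M\,(F-\widehat F)}{F\widehat F}.$$

Apply $\mathcal C$. Lemma 3(a) bounds the first term by $Cn^{-1}\log n$. On $\mathcal A$, the third term has expected modulus at most $C/n$, by Cauchy–Schwarz and (14). The second term is $\mathbb P_n\phi$, where
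$$\phi=\mathcal C\big\{(W-B)e^{itT}/F\big\},\qquad E\phi=0,\qquad|\phi|\le C(1+|W|).$$

*Step 3: the variance.* We claim that
$$E[1+W^2;\,|T|>L/2]\le CL^{-\alpha}. \tag{19}$$
The part involving $1+\xi^2$ follows from Assumption 6. For $(q-\theta_0D)^2$, cover the event by $\{|\eta|>L/4\}$ and $\{|D|>L/4\}$. Independence bounds the first contribution by $CL^{-\alpha}$. Cauchy–Schwarz bounds the second by $Ce^{-L/(8\sigma)}$.

Let $\phi^0=(W-EW)\chi(T/L)$. Lemma 3(b) gives $|\phi-\phi^0|\le C(1+|W|)r_n(T)$. By (19),
$$E(\phi^0)^2\le CL^{-\alpha},\qquad E(\phi-\phi^0)^2\le CL^{-\alpha}/\log n. \tag{20}$$

*Step 4: the risk.* For $n\ge n_0$, we have $|\theta_0|\le\log n$, so clipping cannot increase the error. Splitting on $\mathcal A'$ gives
$$E|\check\theta_h-\theta_0|\le CL^{\alpha-1}\Big(\frac{L^{-\alpha/2}}{\sqrt n}+\frac{\log n}n\Big)+\frac{CL^{2\alpha-2}\log n}n.$$
Since $L\le2\log^2n$, the right side is at most $Cn^{-1/2}L^{\alpha/2-1}$. □

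**Proof of Theorem 3(b).** Consider any sequence of admissible models and bandwidths. The variance lower bound and (18) give $s_n^2:=E(\phi^0)^2\ge cL^{-\alpha}$. By (20), $E\phi^2/s_n^2\to1$.

The Lyapunov ratio is at most $CL^{3\alpha/2}n^{-1/2}\to0$, so $\sqrt n\,\mathbb P_n\phi/s_n\Rightarrow N(0,1)$. With probability tending to one, $\mathcal A'$ holds and clipping is inactive. Step 2 above then gives
$$\sqrt n\,\widehat d\,(\check\theta_h-\theta_0)=\sqrt n\,\mathbb P_n\phi+O_P(n^{-1/2}\log n).$$

Finally, $\mathbb P_n(\phi^0)^2-s_n^2=O_P(n^{-1/2})$ because $EW^4\le C$. The triangle inequality in $L^2(\mathbb P_n)$ gives
$$\big|\widehat s-\{\mathbb P_n(\phi^0)^2\}^{1/2}\big|\le C|\check\theta_h-\theta_0|(\mathbb P_nT^2)^{1/2}+C|\mathbb P_nW-EW|=o_P(s_n).$$
Thus $\widehat s/s_n\to1$ in probability, and Slutsky's lemma completes the proof. □

**Proof of Theorem 3(c).** Let $v$ and $M$ be the Gaussian variance and Lévy measure of $\eta$. Then $v+\int x^2M(dx)\le K^2$, and the Lévy–Khintchine formula gives
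$$\varphi_1(t)=\varphi(t)\Big\{ivt+\int(e^{itx}-1)\,x\,M(dx)\Big\}. \tag{21}$$

*Step 1: large jumps.* For $y\ge K$, the mass $a=M(|x|>2y)$ is at most one. Write $\eta$ as the sum of its jumps exceeding $2y$ and an independent remainder. If the remainder exceeds $y$ in modulus and there is no such jump, then $|\eta|>y$. The same holds if the remainder is at most $y$ in modulus and there is exactly one jump. Hence $S(y)\ge ae^{-a}\ge a/e$. Integration gives
$$\int_{|x|>b}x^2M(dx)\le Cb^{2-\alpha}\qquad(b\ge2K).$$

*Step 2: cancellation of small jumps.* Give $D$ the Laplace density $\pi(u)\propto e^{-3|u|/\sigma}$, so that $Ee^{|D|/\sigma}=3/2$. Set $\beta\equiv\Delta$ and
$$q_0(u)=\frac\Delta{\pi(u)}\Big[v\pi'(u)-\int_{|x|\le b}\{\pi(u-x)-\pi(u)\}\,x\,M(dx)\Big].$$
For $|x|\le b$, we have $|\pi(u-x)/\pi(u)-1|\le(3|x|/\sigma)e^{3b/\sigma}$. Thus $|q|\le C\Delta e^{3b/\sigma}$.

Let $\zeta$ be the centered sum of the jumps exceeding $b$. By (4) and (21),
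$$E[\mu e^{itT}]=\Delta F(t)\int_{|x|>b}(e^{itx}-1)\,x\,M(dx)=\Delta E[\zeta e^{itT}].$$
Therefore $E[E(\mu\mid T)^2]\le\Delta^2E\zeta^2\le C\Delta^2b^{2-\alpha}$.

*Step 3: tuning.* Take $b=(\sigma\delta/6)\log n$ and $\Delta=c'n^{-1/2}b^{\alpha/2-1}$, with $c'$ small. For $n\ge n_0$, Lemma 6 applies and both models lie in $\mathcal P_{\rm PL}$. This proves (c). The final statement of the theorem follows from (a) with $h=h_0$ and from (c) with the law in Lemma 7. □

**Proof of Proposition 2.** Start from either two-point construction, and write its $\beta$ and $q$ as functions of $D$. Divide $[0,1]$ into $N$ equal cells and attach an independent copy $D_l$ of $D$ to each. On cell $l$, set $g_0=D_l$. Set $(\beta_0,q_0)=(0,0)$ under the first prior and $(\beta_0,q_0)=(\beta(D_l),q(D_l))$ under the second.

Two observations share a cell with probability at most $n^2/N$. Given any values $U_1,\dots,U_n$ in distinct cells, the pairs $(T_i,Y_i)$ have mixture law $P_0^{\otimes n}$ or $P_1^{\otimes n}$. The two mixtures are thus within $1/2+n^2/N$ in total variation.

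In both constructions, $|\beta|,|q|\le1$ and $Ee^{|D|/\sigma}<2$. As $N\to\infty$, the law of large numbers shows that, with prior probability tending to one, the models lie in the class and the second has $\theta_0\ge2\Delta/3$.

Threshold any estimator at $\Delta/3$ to obtain a test. Its two error probabilities sum to at least $1/2-o(1)$. So the estimator errs by at least $\Delta/3$ with probability at least $1/4-o(1)$ under some model in the class. Letting $N\to\infty$ gives minimax risk at least $\Delta/12$. □
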